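\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb E}
\newcommand{\T}{^{\rm T}}
\newcommand{\bA}{\mathbf A}\newcommand{\bH}{\mathbf H}\newcommand{\bE}{\mathbf E}
\newcommand{\bI}{\mathbf I}\newcommand{\bU}{\mathbf U}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bh}{\mathbf h}
\newcommand{\bn}{\mathbf n}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bth}{\boldsymbol\theta}\newcommand{\bvt}{\boldsymbol\vartheta}
\newcommand{\cG}{\mathcal G}\newcommand{\cP}{\mathcal P}\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A Calibration Threshold for Estimation from Sign Measurements with Sensing Matrix Perturbation}
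\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unit vector in $\mathbb R^p$ is estimated from $N$ sign measurements taken through a perturbed sensing matrix. Before the vector is chosen, an arbitrary record carrying $B$ nats about the perturbation may be stored. We ask how large this record must be before it helps. Let $\sigma_z^2$ be the equivalent noise variance and $B_0=\sqrt{p^3N/\sigma_z}$. For a Gaussian nominal matrix, high dimension and weak perturbation, we prove that no record with $B\le B_0/\log^5N$ lowers the minimax mean square error (MSE) by any fixed fraction. The MSE stays at the Cram\'er-Rao Lower Bound (CRLB) of the uncalibrated system, including its constant. When the additive noise is negligible, $B_0\log^3N$ nats beat this bound by an unbounded factor. In that case we also determine the minimax MSE for every $B$ up to logarithmic factors, and show that no nominal matrix with comparable column norms does better by more than such factors. With unquantized measurements, a record of order $p^2\log N$ already makes the perturbation negligible. The converse rests on a new Fisher information bound for sign measurements whose thresholds are arbitrarily dependent given the record.
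\end{abstract}

\section{Introduction}

Consider the estimation of a deterministic unit vector $\bw\in\mathbb R^p$ from
\begin{align}\label{model}
\by=\sign\left((\bH+\bE)\T\bw+\bn\right).
\end{align}
The nominal matrix $\bH\in\mathbb R^{p\times N}$ is known. The perturbation $\bE$ and the additive noise $\bn$ are independent, with i.i.d. entries $\cN(0,\sigma_e^2)$ and $\cN(0,\sigma_n^2)$. Zhu, Wang and Gu \cite{ZWG} found the CRLB and the maximum likelihood (ML) estimator for this model, without the norm constraint, when the realization of $\bE$ is unknown. The two disturbances then act as one equivalent noise of variance $\sigma_z^2=\sigma_e^2+\sigma_n^2$.

We study what can be gained from partial knowledge of $\bE$. A \emph{calibration record of size $B$} is a random variable $M$ that is produced from $(\bH,\bE)$, without access to $\bw$ or $\bn$, and satisfies $I(\bE;M\mid\bH)\le B$. Every function of the true matrix with at most $e^B$ values qualifies. The best achievable MSE is
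\begin{align}\label{risk}
R(B)=\inf_{M,\hat\bw}\ \sup_{\|\bw\|=1}\Ex\|\hat\bw(\by,\bH,M)-\bw\|^2,
\end{align}
where $M$ ranges over records of size $B$. When $\bH$ is random, the expectation includes it.

\subsection{Problem Background}

A perturbation caused by device mismatch or a slowly varying channel can be measured in advance, but storing or feeding back all $pN$ entries is expensive. Much is at stake. For Gaussian $\bH$ and $\sigma_n=0$, the MSE is of order $p\sigma_e/N$ when $\bE$ is unknown and $p^2/N^2$ when it is known, up to logarithms \cite{Long,KvdG}.

One may hope that a few well chosen statistics of $\bE$ recover most of this loss. For unquantized measurements they do (Section \ref{sec:lin}). For signs, a negative answer has to cover every possible record, including projections, correction tables, pilot responses and parity checks that couple all the entries.

\subsection{Main Contribution}

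We show that calibration has a threshold at
\begin{align}\label{B0}
B_0=\sqrt{p^3N/\sigma_z}.
\end{align}
Theorem \ref{th:exact} states that, up to a polylogarithmic factor below $B_0$, the best record is asymptotically no better than no record. A polylogarithmic factor above $B_0$, the gain is unbounded if the additive noise is small. Theorem \ref{th:all} gives the whole tradeoff for negligible additive noise. Up to logarithmic factors, $R(B)$ equals
\begin{align}\label{Rstar}
R_*(B)=\frac{p^2}{N^2}+\min\left\{\frac{p\sigma_z}{N},\ \frac{p^4}{B^2}\right\}.
\end{align}
Its lower bound holds for every nominal matrix with column norms at most $2\sqrt p$. Thus one of two simple strategies is always nearly optimal: ignore the record, or describe a few sensing vectors almost exactly and discard the other measurements.

\subsection{Related Work}

Unquantized estimation with an unknown Gaussian perturbation is treated in \cite{WEY,TCG}. Finite sample rates for probit and logistic observations with a known Gaussian matrix are given in \cite{KvdG,HM}, and the noiseless lower bound goes back to \cite{Long}. These works and \cite{ZWG} concern the endpoints $B=0$ and $B=\infty$.

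The closest formulation is that of a helper who describes the noise at a limited rate. It has been studied for channel coding \cite{BLM} and for parameter modulation \cite{KM}, with unquantized outputs. Our scheme above the threshold uses the flash helping idea of \cite{BLM}, which spends the whole budget on a few samples. In \cite{WSW} the helper observes the parameter itself.

Estimation under communication constraints is surveyed in \cite{HA}. The bounds of \cite{HLPS,BO} show that the total Fisher information is at most proportional to the communicated information. Here the signs are informative without any record, and the task is to show that the record adds almost nothing to them. The chain rule for mutual information shows this for $B\ll p^2$. Our contribution is to reach $B_0$, which exceeds $p^2$ by the factor $\sqrt{N/(p\sigma_z)}$. We use the entropic form of the Bayesian CRLB \cite{Efr}, and the near orthogonality of high degree Hermite polynomials in different directions, familiar from \cite{DKS}.

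\vspace{1em}
\noindent\textbf{Notation}

Logarithms are natural and $L=\log N$. The standard normal density and distribution function are $\phi$ and $\Phi$. A matrix is standard Gaussian if its entries are i.i.d. $\cN(0,1)$. The columns of $\bH$ are $\bh_i$, and the subscript $-i$ removes coordinate $i$. Differential entropy is $h$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The Fisher information about $\xi$ in the sign of a $\cN(\xi,s^2)$ variable is
\[
\lambda_s(\xi)=\frac{\phi(\xi/s)^2}{s^2\Phi(\xi/s)\Phi(-\xi/s)},
\qquad\text{and we put}\quad c_0=\frac1{\sqrt{2\pi}}\int\lambda_1(\xi)\,d\xi\approx0.72 .
\]

Section \ref{sec:est} gives the estimators and Section \ref{sec:main} the main theorems. Section \ref{sec:core} develops the lower bound behind them. Section \ref{sec:disc} treats unquantized measurements and the limits of the results, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

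\section{Estimators with and without Calibration}\label{sec:est}

For model (\ref{model}) we assume throughout that $N$ is larger than an absolute constant and that, for a sufficiently small $c$,
\begin{align}\label{standing}
\frac{pL^4}{N}\le\sigma_z\le1,\qquad L\le cp .
\end{align}
The lower bound on $\sigma_z$ excludes only the range where the uncalibrated MSE is already within logarithmic factors of $p^2/N^2$.

Let $\bH$ be standard Gaussian. Restricted to the tangent space of the sphere and averaged over $\bH$, the Fisher information matrix of \cite{ZWG} is $NJ_1$ times the identity, where $J_1=\Ex\lambda_{\sigma_z}(\bh_1\T\bw)$. As $\sigma_z\to0$ we have $J_1\sim c_0/\sigma_z$. For large $p$ and small $\sigma_z$ the CRLB on the MSE is therefore
\begin{align}\label{crlb}
\frac{p-1}{NJ_1}\sim\frac{p\sigma_z}{c_0N}.
\end{align}
One scoring step from a preliminary ML estimate attains (\ref{crlb}) without a record. With a record, one can store the directions of about $B/(pL)$ true sensing vectors and fit a halfspace to their signs.

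\begin{proposition}\label{pr:upper}
Let $\bH$ be standard Gaussian.
\begin{enumerate}
\item[(a)] $R(0)\le CLp\sigma_z/N$.
\item[(b)] If $N\to\infty$ and $\sigma_z\to0$, then $R(0)\le(1+o(1))\,p\sigma_z/(c_0N)$.
\item[(c)] $R(B)\le C\left(\sigma_n+pL/N+p^2L^2/B\right)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The arguments are standard and are given in Appendix \ref{ap:upper}.
\end{proof}

\section{Cram\'er-Rao Lower Bound under Calibration}\label{sec:main}

The bounds below apply to all estimators, biased or not.

\subsection{The Case of a Gaussian Nominal Matrix}

\begin{theorem}\label{th:exact}
Let $\bH$ be standard Gaussian. Let $N\to\infty$ under (\ref{standing}), with $L/p\to0$ and $\sigma_zL\to0$. Uniformly over $0\le B\le B_0/L^5$,
\begin{align}\label{exact}
R(B)=(1+o(1))\frac{p\sigma_z}{c_0N}.
\end{align}
If in addition $\sigma_n^2=o(p\sigma_z/N)$, then $R(B)=o(R(0))$ for $B\ge B_0L^3$.
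\end{theorem}
\begin{proof}
See Appendix \ref{ap:main}.
\end{proof}

Equation (\ref{exact}) holds however $\sigma_z^2$ is split between the perturbation and the additive noise.

\subsection{The Case of an Arbitrary Nominal Matrix}

A designer might try to make calibration cheap by giving $\bH$ structure, for instance repeated columns. The next theorem limits the gain to logarithmic factors. It also covers perturbations of constant strength and all record sizes.

\begin{theorem}\label{th:all}
Assume (\ref{standing}). If $\bH$ is standard Gaussian, or is any deterministic matrix with $\max_i\|\bh_i\|\le2\sqrt p$, then for every $B\ge0$
\[
R(B)\ge cL^{-8}R_*(B).
\]
If $\bH$ is standard Gaussian and $\sigma_n\le p/N$, then also $R(B)\le CL^4R_*(B)$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:main}.
\end{proof}

\subsection{An Example}

Take standard Gaussian $\bH$, $N=p^4$, $\sigma_e=1/p$, $\sigma_n=0$ and $B=p^b$. As $p\to\infty$,
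\[
R(B)=\begin{cases}
(1+o(1))\,c_0^{-1}p^{-4},& b<4,\\
p^{4-2b+o(1)},& 4\le b\le5,\\
p^{-6+o(1)},& b>5.
\end{cases}
\]
A uniform refinement that halves $\sigma_e$ costs $pN\log2$ nats and only halves the MSE. The same budget, concentrated on fewer columns, lowers the MSE from $p^{-4}$ to $p^{-6+o(1)}$.

\section{Lower Bound via Random Resampling}\label{sec:core}

Both converses reduce to a model in which only the thresholds are uncertain,
\begin{align}\label{reduced}
y_i=\sign(\bb_i\T\bth-z_i),\qquad i=1,\dots,N.
\end{align}
The $\bb_i\in\mathbb R^q$ are known unit vectors with $|\bb_i\T\bb_j|\le\mu$ for $i\ne j$. The thresholds $z_i\sim\cN(m_i,s^2)$ are independent, and $M$ is jointly distributed with $\bz$. For the prior, $\tau$ is uniform on $[0,1]$ and $\bth\sim\cN(\mathbf 0,(1+\tau^2)\bI)$ given $\tau$, independently of $(\bz,M)$. Without a record, the mean trace of the Fisher information matrix is
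\[
J=\sum_{i=1}^N\Ex\lambda_s(\bb_i\T\bth-m_i)\le c_0N/s .
\]

\begin{proposition}\label{pr:core}
For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Suppose that, for some integer $k\ge1$,
\begin{align}\label{cond}
N\ge C_\eta,\qquad Ns\ge C_\eta q,\qquad N\mu^k\le C_\eta^{-1},\qquad s\sqrt{kL}\le C_\eta^{-1},
\end{align}
and that $I(\bz;M)\le D:=L^{-4}\sqrt{qN/s}$. Then every estimator satisfies
\[
\Ex\|\hat\bth(\by,M)-\bth\|^2\ge\frac{q^2}{J+\eta N/s}.
\]
\end{proposition}

The Fisher information given $M$ cannot be bounded directly, since a precise description of a single threshold makes it huge. Moreover, a precise description of $\sum_iz_i$ makes every threshold predictable from the others. We remove both effects by resampling the thresholds at all scales, rarely at coarse scales and often at fine ones.

Fix $\epsilon\in(0,1)$, take $C_\eta$ large in terms of $\epsilon$, and put
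\[
\omega=N^{-2},\qquad \ell^2=\frac{qs}{\epsilon N},\qquad \alpha=L^{-9/4}\sqrt{\frac q{Ns}} .
\]
Then $\ell\le s/100$, $D\ge1$, $\alpha\le1$ and $\log(1/\alpha)\le CL$. We give the estimator $\cG=(\bth',\tau,M)$, where $\bth'$ is $\bth$ plus independent $\cN(\mathbf 0,\ell^2\bI)$ noise. Define
\[
U_i=\Phi\Big(\frac{z_i-m_i}s\Big),\qquad u_i=u_i(\bth)=\Phi\Big(\frac{\bb_i\T\bth-m_i}s\Big).
\]
Thus $\bU$ is uniform on $[0,1]^N$, and $y_i=1$ exactly when $U_i<u_i$.

To obtain $U_i(0)$, add to $U_i$ an independent variable with a continuous symmetric density supported in $[-\omega,\omega]$, and reflect at $0$ and $1$. Next define a measure $\nu$ as follows. Choose a spacing $\delta\in[\omega,4]$ according to $d\delta/\delta$, and let $\cP$ be the partition of $[0,1]$ by a uniformly shifted grid of spacing $\delta$. The total mass of $\nu$ is at most $3L$. The coordinates $U_i(t)$ evolve independently in time $t$. At rate $x_+(1-x_-)\delta^{-1}d\nu$, a coordinate is redrawn uniformly in the cell $[x_-,x_+]$ of $\cP$ that contains it. The jump kernel is
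\[
\kappa(x,x')=\int \mathbf 1\{x,x'\text{ lie in one cell }[x_-,x_+]\}\,\frac{x_+(1-x_-)}{\delta\,(x_+-x_-)}\,d\nu .
\]
It is symmetric and continuous, and
\begin{align}\label{kernel}
\frac{c\,x(1-x)}{\max(|x-x'|,\omega)^2}\le\kappa(x,x')\le\frac C{\omega^2}.
\end{align}
For the lower bound, keep the spacings between two and four times $\max(|x-x'|,\omega)$. For the upper bound, note that $x_+(1-x_-)/(x_+-x_-)$ equals $1$ on cells touching an endpoint and is at most $1/\delta$ on the others.

The uniform law is stationary. Hence the density $f_t$ of $\bU(t)$ given $M$, which is continuous, satisfies $\Ex f_t=1$ and $\Ex\int f_t\log f_t\le D$. Spacings in $[2,4]$ redraw each coordinate in the whole of $[0,1]$ at rate at least $1/8$. So for $0<t\le1$,
\begin{align}\label{pos}
\text{the density of $U_i(t)$ given $(\bU_{-i}(t),M)$ is at least $t/16$.}
\end{align}

Let $y_i(t)=\sign(u_i-U_i(t))$. The first lemma says that resampling loses little information about $\bth$. The second says that after resampling the record adds little Fisher information.

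\begin{lemma}\label{le:loss}
For $0\le t\le\alpha$,
\[
I(\bth;\by(0)\mid\cG)-I(\bth;\by(t)\mid\cG)\le C\alpha L^2(sD+q/\epsilon).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{ap:loss}.
\end{proof}

\begin{lemma}\label{le:fisher}
There are $t\in[\alpha/2,\alpha]$ and thresholds $\bar\bz$, generated from $\bU(t)$ and independent randomness, such that $\bar y_i=\sign(\bb_i\T\bth-\bar z_i)$ satisfies $\Pr(\bar y_i\ne y_i(t))\le\omega$ and
\[
\bar J:=\Ex\|\nabla_{\bth}\log\Pr(\bar\by\mid\bth,M)\|^2\le(1+\epsilon)^2J+\frac{CL^{3/2}D}{\epsilon^2s\alpha}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{ap:fisher}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:core}]
Each coordinate of $\by$ differs from that of $\by(0)$ with probability at most $2\omega$, and likewise for $\by(t)$ and $\bar\by$. These two replacements change the mutual information by at most $CN\omega\log(1/\omega)=o(1)$. Since $\alpha sD\le qL^{-6}$ and $\alpha L^2\le L^{-1/4}$, Lemma \ref{le:loss} gives, for large $N$,
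\[
h(\bth\mid\by,\cG)\ge h(\bth\mid\bar\by,\cG)-\epsilon q .
\]
Stam's inequality \cite{DCT} states that a density $f$ on $\mathbb R^q$ has entropy at least $\frac q2\log\big(2\pi eq/\int\|\nabla f\|^2/f\big)$. We apply it to the posterior given $(\bar\by,\cG)$. Its mean Fisher information is at most $\bar J+q+q/\ell^2$, because the scores of the prior, of $\bth'$ and of $\bar\by$ are orthogonal. On the other hand, $h(\bth\mid\by,\cG)\le\frac q2\log(2\pi e\,\Ex\|\hat\bth-\bth\|^2/q)$. With Jensen's inequality we get
\[
\Ex\|\hat\bth-\bth\|^2\ge\frac{e^{-2\epsilon}q^2}{\bar J+q+q/\ell^2}.
\]
Here $q\le q/\ell^2=\epsilon N/s$, and the last term in Lemma \ref{le:fisher} equals $C\epsilon^{-2}L^{-1/4}N/s$. As $J\le N/s$, the claim follows with $\epsilon=c\eta$.
\end{proof}

\section{Further Discussion}\label{sec:disc}

\subsection{Comparison with Unquantized Measurements}\label{sec:lin}

Let $\bH$ be standard Gaussian and $\sigma_n=0$, and suppose that $(\bH+\bE)\T\bw$ itself is observed. Record the first $2p+2$ columns of $\bH+\bE$ with independent $\cN(0,\zeta^2)$ errors, where $\zeta\le1$. This record has size at most $2p^2\log(1+\zeta^{-2})$. Given the record alone, these columns equal a Gaussian matrix with entry variance at least $1/2$ plus an independent Gaussian error with entry variance at most $\zeta^2$. Least squares therefore has MSE at most $2\zeta^2$, which is $O(e^{-B/(2p^2)})$ for $B\ge2p^2$.

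So the unquantized MSE falls exponentially once $B$ passes $p^2$, whatever $N$ is. With signs the MSE does not move until $B$ nears $B_0$, which grows like $\sqrt N$, and it then falls only like $B^{-2}$.

\subsection{Scope of the Results}

The logarithmic factors in the upper and lower bounds do not match. The exact constant in (\ref{exact}) is proved only when $\sigma_zL\to0$, and the condition $L\le cp$ excludes fixed dimension. When $\sigma_n^2$ is not small compared with $p\sigma_z/N$, all lower bounds remain valid, but we have not determined the size at which calibration begins to help. The estimators in Appendix \ref{ap:upper} search over a net and are not meant to be fast.

\section{Conclusion}\label{sec:con}

The CRLB for sign measurements with an unknown perturbation remains the minimax MSE under any partial knowledge of the perturbation, up to nearly $\sqrt{p^3N/\sigma_z}$ nats. When the additive noise is negligible, this threshold is correct up to logarithmic factors. Beyond it, describing a few sensing vectors precisely is nearly optimal, and neither joint coding of the entries nor the design of the nominal matrix saves more than logarithmic factors.

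\appendix

\section{Proof of Proposition \ref{pr:upper}}\label{ap:upper}

Write $\sigma=\sigma_z$. Let $\mathcal S$ be an $N^{-3}$-net of the sphere with $|\mathcal S|\le(3N^3)^p$.

(a) Let $\bw,\bw'$ be at angle $\beta$. Write $T=\bh_i\T\bw$ and $T'=\bh_i\T\bw'=T\cos\beta+Z\sin\beta$, with $Z$ standard normal and independent of $T$. If $\beta\le\sigma$, then $\Phi(T/\sigma)-\Phi(T'/\sigma)\ge c\beta/\sigma$ on $\{0\le T\le\sigma,\ -2\le Z\le-1\}$. If $\beta\ge\sigma$, the difference is at least $c$ on $\{\sigma\le T\le2\sigma,\ Z\le-2\}$. So the two laws of $(\bh_i,y_i)$ have squared Hellinger distance at least $c\min(\beta^2/\sigma,\sigma)$.

Moving $\bw$ to its nearest net point changes the data with probability at most $N^{-2}$. Let $\bw_1$ be the ML estimate over $\mathcal S$ from $n\ge N/L$ measurements, and put $\beta_1^2=C\sigma pL/n$. By (\ref{standing}), $\beta_1\le\sigma$. The Bhattacharyya bound and a union bound show that $\bw_1$ is within angle $\beta_1$ of $\bw$ with probability at least $1-2N^{-2}$. Taking $n=N$ proves (a).

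(b) Take $n=\lceil N/L\rceil$ and $\chi(y,T)=y\phi(T/\sigma)/(\sigma\Phi(yT/\sigma))$. Let $\hat\bw$ be the projection onto the unit ball of
\[
\bw_1+\frac1{(N-n)J_1}\sum_{i>n}\chi(y_i,\bh_i\T\bw_1)(\bI-\bw_1\bw_1\T)\bh_i .
\]
Condition on $\bw_1$, with $\bw=\bw_1\cos\beta+\bv\sin\beta$, $\bv\perp\bw_1$ and $\beta\le\beta_1=o(\sigma)$. Put $T=\bh_i\T\bw_1$, $Z=\bh_i\T\bv$ and $\sigma'^2=\sigma^2+\sin^2\beta$. Gaussian integration by parts gives
\[
\Ex Z\chi=\sin\beta\ \Ex\Big[\big(\chi(1,T)-\chi(-1,T)\big)\frac{\phi(T\cos\beta/\sigma')}{\sigma'}\Big]=J_1\sin\beta\,\big(1+O(\beta^2/\sigma^2)\big).
\]
In the same way, $\Ex\chi^2$ and $\Ex Z^2\chi^2$ equal $J_1(1+O(\beta^2/\sigma^2))$. The other $p-2$ coordinates of $\bh_i$ are independent of $\chi$. Before projection, the variance is thus $(1+o(1))p/(NJ_1)$. The squared bias is $O(\beta_1^4+\beta_1^6/\sigma^4)$, which is $o(p\sigma/N)$ by (\ref{standing}). The event $\beta>\beta_1$ contributes $O(N^{-2})$.

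(c) Let $n=\min(N,\lfloor B/(4pL)\rfloor)$. The claim is trivial if $n=0$. For $i\le n$, store the net point $\tilde\ba_i$ nearest to the direction of the $i$th column of $\bH+\bE$. For a unit vector $\bw'$ at angle $\beta$ from $\bw$, the events $\{y_i\ne\sign(\tilde\ba_i\T\bw')\}$ are independent, with probability within $\sigma_n+N^{-2}$ of $\beta/\pi$. Choose the $\bw'\in\mathcal S$ with the fewest disagreements. By Bernstein's inequality and a union bound, its angle is at most $C(\sigma_n+pL/n)$ with probability at least $1-N^{-2}$. \qed

\section{Proof of Theorems \ref{th:exact} and \ref{th:all}}\label{ap:main}

All upper bounds follow from Proposition \ref{pr:upper}, from $R(B)\le R(0)$ and from (\ref{standing}). We prove the lower bounds.

\emph{Reduction.} Since $\|\bw\|=1$, the noise $\bn$ has the law of $\bE'^{\rm T}\bw$ for an independent matrix $\bE'$ with $\cN(0,\sigma_n^2)$ entries. Also $I(\bE+\bE';M\mid\bH)\le B$. We may therefore assume $\sigma_n=0$ and $\sigma_e=\sigma:=\sigma_z$.

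Fix $q<p$ and $r\in(0,1]$. Let $\bA$ consist of the first $q$ rows of $\bH+\bE$, and let $\ba_i$ be its columns. The remaining rows of $\bE$ are independent given $(\bH,\bA)$. Hence one of them, say row $j$, has conditional mutual information at most $B/(p-q)$ with $M$.

Draw $\bth$ as in Section \ref{sec:core} and put $\bvt=r\bth/\sqrt q$. Let $\bw$ be the unit vector proportional to the vector with $\bvt$ in its first $q$ coordinates, $1$ in coordinate $j$, and zeros elsewhere. Then (\ref{model}) becomes (\ref{reduced}) with
\[
\bb_i=\frac{\ba_i}{\|\ba_i\|},\qquad z_i=-\frac{h_{ji}+e_{ji}}{r_i},\qquad r_i=\frac{r\|\ba_i\|}{\sqrt q}.
\]
Let $\mathcal A$ be an event determined by $\bA$ on which $s\le\sigma/\max_ir_i$ and (\ref{cond}) holds. On $\mathcal A$, use extra randomness to split each $z_i$ into a Gaussian variable $m_i$ plus an independent $\cN(0,s^2)$ variable. Reveal $(\bH,\bA,\mathbf m)$. Since $\mathbf m$ is generated from $\bz$, conditioning on it does not increase the mean information between $\bz$ and $M$. By Markov's inequality, Proposition \ref{pr:core} applies conditionally on a subevent of $\mathcal A$ of probability at least
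\begin{align}\label{good}
\Pr(\mathcal A)-\frac{B}{(p-q)D}.
\end{align}

An estimate of $\bw$ yields one of $\bvt$. Project it onto the convex set $\{\mathbf x:x_j\ge(1+4r^2)^{-1/2},\ \|\mathbf x_{1:q}\|\le2rx_j\}$ and apply $\mathbf x\mapsto\mathbf x_{1:q}/x_j$, which is $(1+4r^2)$-Lipschitz there. The set contains $\bw$ unless $\|\bth\|^2>4q$. Thus
\begin{align}\label{convert}
\frac{r^2}q\inf\Ex\|\hat\bth-\bth\|^2\le(1+4r^2)^2R(B)+Ce^{-cq},
\end{align}
where the infimum is over records and estimators. For $q\ge p/3$, the last term is at most $N^{-3}$ by (\ref{standing}).

\emph{Theorem \ref{th:exact}.} Fix $r$ and $\eta$, and take $q=p-\lceil p/\sqrt L\rceil$. Because $L=o(q)$, there is an event $\mathcal A$ of probability $1-o(1)$ on which $\mu\le1/2$ and $r_i=r(1+o(1))$ uniformly in $i$. Choose $k=\lceil2\log_2N\rceil$ and $s=(1-o(1))\sigma/r$. Then (\ref{cond}) holds, since $\sigma L\to0$. For $B\le B_0/L^5$, the probability (\ref{good}) is $1-o(1)$.

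Given $\bA$ alone, $m_i$ is Gaussian with variance at least $r_i^{-2}$. Its density is at most $r_i/\sqrt{2\pi}$, so $\Ex[J\mathbf 1_{\mathcal A}]\le(1+o(1))c_0Nr/s$. Proposition \ref{pr:core}, the Cauchy-Schwarz inequality and (\ref{convert}) give
\[
(1+4r^2)^2R(B)\ge(1-o(1))\frac{r^2qs}{N(c_0r+\eta)}=(1-o(1))\frac{p\sigma}{N(c_0+\eta/r)}.
\]
Let $\eta\to0$ and then $r\to0$.

\emph{Theorem \ref{th:all}.} Take $q=\lfloor p/2\rfloor$ and $r=\eta=1$. Let $\mathcal A$ be the event that every $\ba_i$ has norm at most $C\sqrt q$ and lies at distance at least $\sigma\sqrt q/2$ from the line through each other column. Given $\bH$ and the other column, the squared distance is $\sigma^2$ times a noncentral chi-square variable with $q-1$ degrees of freedom, which stochastically dominates the central one. A union bound and $L\le cp$ give $\Pr(\mathcal A)\ge0.9$.

On $\mathcal A$ we have $r_i\le C$ and $\mu\le1-c\sigma^2$. With $k=\lceil CL/\sigma^2\rceil$, all requirements on $s$ hold for $Cq/N\le s\le c\sigma/L$. This range is nonempty by (\ref{standing}). The probability (\ref{good}) is at least $0.4$ if
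\[
s\le s_*:=\frac{qN(p-q)^2}{4B^2L^8}.
\]
If $s_*\ge Cq/N$, take $s=\min(s_*,c\sigma/L)$. Then Proposition \ref{pr:core} and (\ref{convert}) give
\begin{align}\label{low}
R(B)\ge\frac{cqs}N\ge c\min\Big\{\frac{p\sigma}{NL},\frac{p^4}{B^2L^8}\Big\}.
\end{align}
Finally, $N$ hyperplanes cut $\mathbb R^q$ into at most $(eN/q)^q$ regions. Even if $\bE$ is known, the conditional entropy of $\bth$ is thus at least $\frac q2\log(2\pi e)-q\log(eN/q)$. By (\ref{convert}), $R(B)\ge cp^2/N^2$ for every $B$. This gives the first term of $R_*(B)$, and it implies the last bound in (\ref{low}) when $s_*<Cq/N$. \qed

\section{Proof of Lemma \ref{le:loss}}\label{ap:loss}

Let $f$ be a continuous probability density on $[0,1]^N$. For fixed $\bth$, $i$ and a sign pattern $\by_{-i}$, let $g(x)$ be the joint density under $f$ of $U_i=x$ and of that pattern. For a finite partition $\cP$ of $[0,1]$ into intervals, let $[x_-,x_+]$ be the cell containing $u_i$. Write $g_\cP^+$ and $g_\cP^-$ for the averages of $g$ over $[x_-,u_i]$ and $[u_i,x_+]$. We first show that these averages are close to $g(u_i)$.

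\begin{lemma}\label{le:cross}
For every such $f$ and $\cP$,
\[
\Ex_{\bth}\sum_i\sum_{\by_{-i}}\sum_\pm u_i(1-u_i)\Big(\sqrt{g(u_i)}-\sqrt{g_\cP^\pm}\Big)^2\le Cs\int f\log f .
\]
\end{lemma}
\begin{proof}
Write $\bth=\bth_*+\tau\bv$ with $\bth_*,\bv$ independent standard Gaussian vectors. Fix these vectors and let $\tau$ run through $[0,1]$. Let $Q$ be the law with density $f$, let $P$ be the uniform law, and let $\mathcal C$ list the cells containing $U_1,\dots,U_N$. Let $\by^j$ be the sign pattern at $\tau=j/n$.

Each $u_i$ is monotone in $\tau$, so each sign changes at most once. Under $P$, given $\mathcal C$, the sequence $\by^j$ is therefore a Markov chain with independent coordinates. The chain rule and the convexity of relative entropy, followed by its lower bound by the squared Hellinger distance, give
\[
\int f\log f\ge\sum_{j=0}^{n-1}\sum_{\mathcal C,\by^j,\by^{j+1}}\Big(\sqrt{Q(\mathcal C,\by^j,\by^{j+1})}-\sqrt{Q(\mathcal C,\by^j)P(\by^{j+1}\mid\mathcal C,\by^j)}\Big)^2 .
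\]
Keep only the terms in which a single sign, say the $i$th, changes. Suppose that $u_i$ increases, and write $\dot u_i=du_i/d\tau$. For all but finitely many $\tau$, continuity of $f$ shows that $n$ times the two probabilities under the roots tend to $\dot u_ig(u_i)$ and $\dot u_ig_\cP^-$, where $g$ is further restricted to the given value of $\mathcal C_{-i}$. Summing out $\mathcal C_{-i}$ only decreases a Hellinger distance. If $u_i$ decreases, $g_\cP^+$ appears instead, and running the line backwards exchanges the two cases. By Fatou's lemma,
\[
\int_0^1\sum_i|\dot u_i|\sum_{\by_{-i}}\sum_\pm\Big(\sqrt{g(u_i)}-\sqrt{g_\cP^\pm}\Big)^2d\tau\le2\int f\log f .
\]
Now $|\dot u_i|\ge c\,u_i(1-u_i)|\bb_i\T\bv|/s$. Given $(\bth,\tau)$, the variable $\bb_i\T\bv$ is Gaussian with variance at least $1/2$, so its mean absolute value is at least $c$. Averaging over $\bth_*$ and $\bv$ proves the lemma.
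\end{proof}

\emph{Rate of information loss.} Let $\pi(\by)=\Pr(\by(t)=\by\mid\bth,M)$ and $\bar\pi=\Ex[\pi\mid\cG]$. For patterns $\by,\by'$ differing in one coordinate, let $F$ be the probability flow per unit time from $\by$ to $\by'$, given $(\bth,M)$. The mutual information is continuous at $t=0$, and for $t>0$
\[
-\frac d{dt}I(\bth;\by(t)\mid\cG)=\Ex\sum_{\by\to\by'}F\log X,\qquad X=\frac{\pi(\by)\bar\pi(\by')}{\bar\pi(\by)\pi(\by')}.
\]
Differentiation is justified because the jump rates are bounded and, by (\ref{pos}), $\pi\ge(t/16)^N\prod_iu_i(1-u_i)$.

Let $F'=\varrho'\pi(\by')$, where $\varrho'>0$ is any bounded $\cG$-measurable rate attached to the transition. Then
\[
F\log X\le\Big[F\log\frac F{F'}-F+F'\Big]+F'(X-1).
\]
The last term has conditional mean zero given $\cG$. The bracket is at most $C(1+\log_+(F/F'))(\sqrt F-\sqrt{F'})^2$. Hence
\begin{align}\label{rate}
-\frac d{dt}I(\bth;\by(t)\mid\cG)\le C\,\Ex\sum_{\by\to\by'}\Big(1+\log_+\frac F{F'}\Big)\big(\sqrt F-\sqrt{F'}\big)^2 .
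\end{align}

\emph{The flows.} By symmetry, consider only changes of $y_i$ from $1$ to $-1$. Take $f=f_t$, write $u=u_i$, and let the cell containing $u$ be $[u-d_-,u+d_+]$. Then
\[
F=\int\Theta\,g_\cP^+\,d\nu,\qquad \Theta=\frac{(u+d_+)(1-u+d_-)\,d_-d_+}{\delta\,(d_-+d_+)}\le u(1-u).
\]
The inequality follows from $(u+d_+)d_-\le u(d_-+d_+)$, its mirror image, and $d_-+d_+\le\delta$. Also $\pi(\by')=(1-u)g_0^-$, where the subscript $0$ denotes the partition with one cell.

Put $\varrho(u)=(1-u)^{-1}\int\Theta\,d\nu$, and choose $\varrho'=\varrho(u')+\omega$ with $u'=u_i(\bth')$. By (\ref{kernel}), $F\le C\omega^{-2}(1-u)\int g$. By (\ref{pos}), $g_0^-\ge(t/16)\int g$. Thus $F/F'\le C/(t\omega^3)$. The triangle inequality in $L^2(\Theta\,d\nu)$ gives
\begin{align}
\tfrac14\big(\sqrt F-\sqrt{F'}\big)^2\le{}&\int\Theta\Big[\Big(\sqrt{g_\cP^+}-\sqrt{g(u)}\Big)^2+\Big(\sqrt{g(u)}-\sqrt{g_0^-}\Big)^2\Big]d\nu\notag\\
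&+\pi(\by')\big(\sqrt{\varrho(u)}-\sqrt{\varrho(u')}\big)^2+\pi(\by')\omega .\label{three}
\end{align}
Sum over $i$ and $\by_{-i}$, and take expectations. By Lemma \ref{le:cross}, the integral contributes at most $CLsD$. The last term contributes at most $N\omega$.

\emph{The middle term of (\ref{three}).} Summing $\pi(\by')$ over $\by_{-i}$ and averaging over $M$ gives $1-u$. Under $\nu$ we can write $d_-=\min(\zeta\delta,u)$ and $d_+=\min((1-\zeta)\delta,1-u)$, with $\zeta$ uniform on $[0,1]$. Each of the five factors of $\Theta$ that depend on $u$ then has logarithmic derivative at most $1/\min(u,1-u)$ in absolute value. So $\log\varrho$ is $6$-Lipschitz as a function of $\log(u/(1-u))$. If $\Delta$ is the difference of these log odds at $u$ and $u'$, then
\[
(1-u)\big(\sqrt{\varrho(u)}-\sqrt{\varrho(u')}\big)^2\le CL\,u(1-u)\Delta^2e^{6|\Delta|}.
\]
Write $u=\Phi(x)$ and $u'=\Phi(x+\ell Z/s)$. Here $Z$ is standard normal and independent of $x$, and the density of $x$ is at most $s$. Since $\phi(x)/(\Phi(x)\Phi(-x))\le2+|x|$, we have $|\Delta|\le(\ell/s)|Z|(2+|x|+|Z|)$. Using $\ell/s\le1/100$ and $u(1-u)\le e^{-x^2/2}$, the expectation of the last display is at most $CL\ell^2/s$. The sum over $i$ is at most $CLq/\epsilon$.

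The right side of (\ref{rate}) is therefore at most $CL\log(C/(t\omega^3))(sD+q/\epsilon)$. Integrating over $(0,\alpha]$ proves Lemma \ref{le:loss}. \qed

\section{Proof of Lemma \ref{le:fisher}}\label{ap:fisher}

\emph{Step 1: choice of $t$ and $\bar\bz$.} The quantity $\Ex\int f_t\log f_t$ stays in $[0,D]$. Since $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, it decreases at a rate of at least twice
\begin{align}\label{diss}
\sum_i\Ex\iiint\kappa(x,x')\Big(\sqrt{f_t(x,\bU_{-i})}-\sqrt{f_t(x',\bU_{-i})}\Big)^2dx\,dx'\,d\bU_{-i}.
\end{align}
Fix $t\in[\alpha/2,\alpha]$ at which (\ref{diss}) is at most $D/\alpha$.

Cut $[0,1]$ into $N^2$ bins of length $\omega$, and draw $\bar U_i$ uniformly in the bin of $U_i(t)$. Let $x_0=-\Phi^{-1}(\omega)\le2\sqrt L$. Define a distribution function $F_i$, symmetric about $m_i$ and supported on $W_i=[m_i-s(x_0+1),m_i+s(x_0+1)]$, by
\[
F_i(m_i+sx)=\begin{cases}\omega(1+x_0+x)^2,&-x_0-1\le x\le-x_0,\\ \Phi(x),&|x|\le x_0.\end{cases}
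\]
Put $\bar z_i=F_i^{-1}(\bar U_i)$. The numbers $F_i(\bb_i\T\bth)$ and $u_i$ lie in the same bin, so $\Pr(\bar y_i\ne y_i(t))\le\omega$.

Let $l$ be the density of $\bar U_i$ given $(\bar\bU_{-i},M)$, and let $G(x)=\int_0^xl$. The function $l$ is constant on bins, $l\ge t/16$, and $\Ex l(x)=1$. Define
\[
\Gamma_i(x)=\int_0^1\frac{\big(\sqrt{l(x)}-\sqrt{l(x')}\big)^2}{\max(|x-x'|,\omega)^2}\,dx' .
\]
The function $(\sqrt a-\sqrt b)^2$ is jointly convex. For $x\in[\omega,1-\omega]$, the lower bound in (\ref{kernel}) varies by a bounded factor over each pair of bins. Averaging (\ref{diss}) over bins thus gives
\begin{align}\label{Gamma}
\sum_i\Ex\int_\omega^{1-\omega}x(1-x)\Gamma_i(x)\,dx\le CD/\alpha .
\end{align}

\emph{Step 2: the information in one sign, given the other thresholds.} We claim that on every bin $K=[x_-,x_+]\subset[\omega,1-\omega]$,
\begin{align}\label{hardy}
\int_K\Big(\frac{l^2}{G}-(1+\epsilon)\frac lx\Big)_+dx\le\frac{CL}{\epsilon^2}\int_K\Gamma_i .
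\end{align}
Let $l_K$ be the value of $l$ on $K$. Suppose first that $G(x_-)<\omega l_K/2$. Then $l<l_K/2$ on the preceding bin, so $\int_K\Gamma_i\ge cl_K$. Also $\int_Kl^2/G=l_K\log(G(x_+)/G(x_-))\le CLl_K$, because $G(x_-)\ge t\omega/16$.

Suppose next that $G(x_-)\ge\omega l_K/2$. At a point $x$ where the integrand is positive, $d=(1+\epsilon)G(x)/l_K$ lies in $[\omega/2,x)$. By the triangle inequality,
\[
\int_{x-d}^x\big(\sqrt{l_K}-\sqrt{l(x')}\big)^2dx'\ge\big(\sqrt{dl_K}-\sqrt{G(x)}\big)^2\ge c\epsilon^2G(x).
\]
Dividing by $4d^2$ gives $\Gamma_i(x)\ge c\epsilon^2l_K^2/G(x)$. This proves (\ref{hardy}). The same bound holds with $1-G$ and $1-x$ in place of $G$ and $x$.

Let $\rho_i=l(F_i)F_i'$ and $G_i=G(F_i)$ be the conditional density and distribution function of $\bar z_i$. Let $\gamma$ be the $\cN(0,1+\tau^2)$ density. Then
\begin{align}\label{sum}
\sum_i\Ex\int_{W_i}\frac{\rho_i(\xi)^2}{G_i(\xi)(1-G_i(\xi))}\gamma(\xi)\,d\xi\le(1+\epsilon)J+\frac{CL^{3/2}D}{\epsilon^2s\alpha}.
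\end{align}
Indeed, substituting $x=F_i(\xi)$ turns the integrand into $\gamma F_i'\,(l^2/G+l^2/(1-G))$. On $[\omega,1-\omega]$, the terms $(1+\epsilon)l/x$ and $(1+\epsilon)l/(1-x)$ contribute at most $(1+\epsilon)J$, since $\Ex l=1$. There $F_i'\le C\sqrt L\,x(1-x)/s$, so (\ref{hardy}) and (\ref{Gamma}) bound the excess. On the first bin, $F_i'=2\sqrt{\omega x}/s$, $l^2/G=l/x$ and $\int_0^\omega l/(1-G)\le\log(32/t)$. Hence the end bins contribute at most $CN\omega L/s$ in total, which is absorbed in the last term of (\ref{sum}).

\emph{Step 3: the score.} Condition on $(\tau,M)$. For $\xi$ in the interior of $W_i$, define
\[
\psi_i(\xi)=\rho_i(\xi)\,\frac{\mathbf 1\{\bar z_i<\xi\}-G_i(\xi)}{G_i(\xi)(1-G_i(\xi))},
\]
and put $\psi_i=0$ elsewhere. This random function depends on $\bar\bz$ but not on $\bth$. Given $\bar\bz_{-i}$, the variable $\psi_i(\xi)$ has mean zero and $\psi_i(\xi)\mathbf 1\{\bar z_i<\xi\}$ has mean $\rho_i(\xi)$. With $\|\cdot\|_\gamma$ the norm of $L^2(\gamma)$, the left side of (\ref{sum}) equals $\sum_i\Ex\|\psi_i\|_\gamma^2$.

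Write $\xi_i=\bb_i\T\bth$. The probability that $\bar\by=\by$ is Lipschitz in $\bth$, and continuously differentiable off finitely many hyperplanes. Its gradient is
\begin{align}\label{score}
\sum_i\bb_iy_i\,\Ex_{\bar\bz}\big[\rho_i(\xi_i)\mathbf 1\{\bar\by_{-i}=\by_{-i}\}\big]
=\Ex_{\bar\bz}\Big[\mathbf 1\{\bar\by=\by\}\sum_i\bb_i\psi_i(\xi_i)\Big].
\end{align}

\emph{Step 4: removing low degrees.} Let $\Pi$ be the projection in $L^2(\gamma)$ onto polynomials of degree less than $k$. Such a polynomial $P$ satisfies $\sup P^2\gamma\le\sqrt k\|P\|_\gamma^2$. To see this, put $V=P\sqrt\gamma$. Then $\sup V^2\le\|V\|_2\|V'\|_2$, and $\|V'\|_2^2\le k\|V\|_2^2$ by the differential equation for Hermite functions. Hence the operator $\Pi\mathbf 1_{W_i}\Pi$ has norm at most $\beta:=2s(x_0+1)\sqrt k\le Cs\sqrt{kL}$. Define
\[
P_i=(\mathrm{Id}-\Pi\mathbf 1_{W_i}\Pi)^{-1}\Pi\psi_i,\qquad \tilde\psi_i=\psi_i-\mathbf 1_{W_i^c}P_i .
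\]
Then $\Pi\tilde\psi_i=0$. Since $\psi_i$ is supported in $W_i$, we have $\|\Pi\psi_i\|_\gamma^2\le\beta\|\psi_i\|_\gamma^2$, and so
\[
\|\tilde\psi_i\|_\gamma^2=\|\psi_i\|_\gamma^2+\langle P_i,\Pi\psi_i\rangle_\gamma\le\frac{\|\psi_i\|_\gamma^2}{1-\beta}.
\]
By linearity, $P_i(\xi)$ has mean zero given $\bar\bz_{-i}$. When $\xi_i\notin W_i$, the pattern $\bar\by$ does not depend on $\bar z_i$. Therefore (\ref{score}) remains true with $\tilde\psi_i$ in place of $\psi_i$. The score is thus a conditional expectation of $\sum_i\bb_i\tilde\psi_i(\xi_i)$, and
\[
\bar J\le\Ex\Big\|\sum_i\bb_i\tilde\psi_i(\bb_i\T\bth)\Big\|^2 .
\]

\emph{Step 5: near orthogonality.} Now fix $(\bar\bz,\tau,M)$ and average over $\bth$. Let $a_{in}$ be the coefficients of $\tilde\psi_i$ in the orthonormal Hermite basis of $L^2(\gamma)$. They vanish for $n<k$. By Mehler's formula,
\[
\Ex_{\bth}\Big\|\sum_i\bb_i\tilde\psi_i(\bb_i\T\bth)\Big\|^2=\sum_{n\ge k}\sum_{i,j}(\bb_i\T\bb_j)^{n+1}a_{in}a_{jn}\le(1+N\mu^k)\sum_i\|\tilde\psi_i\|_\gamma^2 .
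\]
By (\ref{cond}), $(1+N\mu^k)/(1-\beta)\le1+\epsilon$. Together with (\ref{sum}), this proves Lemma \ref{le:fisher}. \qed

\end{document}
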